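\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\Gb}{\bar G}

\title{When Priority Auctions Maximize the Revenue from Surplus Capacity\\ under Private Values and Private Delay Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm sells the spare capacity of a non-preemptive $M/G/1$ queue while guaranteeing a mean waiting time to its primary customers. Each new customer privately knows two numbers, her value for the service and her cost of waiting. Demand is then non-linear, and revenue maximization is a two-dimensional screening problem. We solve it when the two numbers are independent, values have a non-decreasing hazard rate, and delay costs satisfy a shape condition that covers every smooth log-convex density on a half-line.

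We consider all mechanisms whose admission decisions do not depend on the state of the queue, including those that use lotteries, dynamic priorities and deliberate delays. None earns more than a highest-bidder-first auction with a suitable entry fee. This auction has a unique Nash equilibrium with a stable queue. The shape condition cannot be dropped: among smooth log-concave densities on a half-line, the conclusion holds for all such value distributions and all queue parameters exactly when the log-odds of the delay cost are concave. We also prove that the auction is optimal in a market with Cobb--Douglas demand of price elasticity greater than one.
\end{abstract}

\section{Introduction}
A computing centre or a delivery service often has capacity left over after meeting the terms promised to its regular customers. The outsiders who might buy this capacity differ in two ways. Some gain more than others from having the job done, and some are in a greater hurry. A valuable simulation may be able to wait a week, while a minor one may be needed within the hour. The firm observes neither attribute. It must decide what to offer, what to charge, and how to order the jobs without breaking its existing promise.

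Sinha, Rangaraj and Hemachandra \cite{SRH} and Gupta and Hemachandra \cite{GH} solve this problem when the firm posts one price and one mean waiting time, and demand is linear in both. The game in \cite{GH} has a continuum of Nash equilibria (NE). That paper ends with two questions. What happens under non-linear demand, for instance Cobb--Douglas demand? And is there a mechanism that leads the market to the revenue maximal equilibrium?

Linear demand describes customers who all have the same cost of waiting. Once delay costs differ, the firm has no reason to restrict itself to one offer. It may post a menu, admit customers by lottery, pool some priority classes, or hold back finished jobs to make cheap options less attractive. Pooling and deliberate delay can be optimal even when one parameter describes a customer \cite{AP}. In other screening problems with two parameters, lotteries can be optimal too \cite{Tha,DDT}.

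We show that none of these devices is needed in a large non-parametric class of markets. Throughout, service is non-preemptive, all jobs have the same service time distribution, customers do not see the queue, and admission does not depend on its state.

Our main result, Theorem~\ref{main}, assumes that values and delay costs are independent, that values have a non-decreasing hazard rate, and that delay costs satisfy Assumption (B) below. Exponential, hyperexponential, Pareto and log-logistic delay costs all qualify. Every mechanism is then dominated by a priority mechanism with the same throughput. This mechanism admits the customers who can afford it, serves them in order of delay cost, and places the primary class as low as its agreement permits. Every finite menu is strictly worse.

Theorem~\ref{sharp} shows that (B) is also necessary, within smooth log-concave densities on a half-line, for the conclusion to hold for all such value distributions and all queue parameters. Theorem~\ref{CD} treats Cobb--Douglas demand with price elasticity above one. Theorem~\ref{NE} shows that each priority mechanism is the unique NE with a stable queue of an auction with an entry fee. In these markets the firm's design problem therefore reduces to choosing one number.

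\subsection{Related literature}
Bidding for queue position goes back to Kleinrock \cite{Kle}, and its equilibria were derived by Lui \cite{Lui} and by Glazer and Hassin \cite{GlH}. Priority prices and priority auctions are known to maximize \emph{welfare} \cite{MW,Has}. The auction and its efficiency are thus classical. Our subject is its revenue.

Af\`eche and Mendelson \cite{AM} study revenue maximization within priority auctions when a customer's delay cost is determined by her value. Af\`eche \cite{Afe} introduced the combination of the achievable region with mechanism design that we use. He solved the problem for two delay cost types and showed that deliberate delay can be optimal. For more types, the exact solutions of Katta and Sethuraman \cite{KS}, Doroudi et al.\ \cite{Dor} and Af\`eche and Pavlin \cite{AP} take values and delay costs to be perfectly correlated. Maglaras, Yao and Zeevi \cite{MYZ} allow finitely many delay costs, each with its own distribution of values, and obtain menus that are near optimal in large systems. The recent work \cite{EKT} adds a choice of service depth, with one private parameter. We are not aware of an earlier exact solution, over randomized mechanisms, in which both parameters vary continuously and independently.

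Our proof constructs virtual values in the spirit of Myerson \cite{Mye}. The use of such dual certificates in several dimensions is developed in \cite{DDT,CDW,FGKK}. For deterministic menus our problem resembles non-linear pricing with random participation, where Rochet and Stole \cite{RS} are also led to a second order boundary value problem. In a queue the cost of quality is endogenous, and that boundary value problem has no explicit solution in general. The new step is to prove that its solution nevertheless has the signs and the monotonicity needed for a certificate against all randomized mechanisms. The proof of Theorem~\ref{CD} uses Armstrong's integration along rays \cite{Arm}.

\section{System Description}\label{model}
Service times are independent and identically distributed with mean $1/\mu$ and variance $\sigma^2$. Put $\psi=(1+\sigma^2\mu^2)/2$. Primary customers arrive in a Poisson stream of rate $\lambda_p\in(0,\mu)$, and their mean waiting time must not exceed $S_p$.

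Potential secondary customers arrive in an independent Poisson stream of rate $a$. A customer of type $(v,\gamma)$ who is served after a mean wait $w$ and pays $t$ has utility $v-\gamma w-t$. The value $v$ and the delay cost $\gamma$ are independent, with distribution functions $F$ and $G$. Write $\Fb=1-F$ and $\Gb=1-G$. A single offer with price $\theta$ and mean wait $S_s$ attracts the demand $a\int\Fb(\theta+\gamma S_s)\,dG(\gamma)$. Uniform $v$ and constant $\gamma$ would give the linear demand of \cite{GH}.

We take $G$ to have a positive $C^1$ density $g$ on $(\gamma_0,\infty)$, where $\gamma_0\ge0$ and $G(\gamma_0)=0$. Set
\[
\kappa=\frac gG-\frac{g'}g=\Bigl(\log\frac Gg\Bigr)'.
\]
Our two assumptions are as follows.
\begin{itemize}
\item[(A)] $F$ has a density $f$, and its support has end points $0\le v_0<\bar v\le\infty$. The hazard rate $h=f/\Fb$ is non-decreasing on $(-\infty,\bar v)$. We take $h$ right-continuous.
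\item[(B)] For all $\gamma_0<\gamma<\gamma'$,
\begin{equation}\label{B}
g(\gamma)-g(\gamma')\le\kappa(\gamma)\,\bigl(G(\gamma')-G(\gamma)\bigr).
\end{equation}
\end{itemize}
Under (A) we have $\E v<\infty$, $h=0$ below $v_0$, $h>0$ on $(v_0,\bar v)$, and $\int^{\bar v}h=\infty$. Letting $\gamma'\to\infty$ in \eqref{B}, along a sequence on which $g\to0$, gives
\begin{equation}\label{odds}
\kappa\ge g/\Gb>0 .
\end{equation}
Inequality \eqref{odds} says precisely that the log-odds $\log(G/\Gb)$ are concave. It implies that $G/g$ is increasing. Also $G/g\to0$ at $\gamma_0$, since otherwise $\log G$ would be bounded there. Examples are given in Section~\ref{role}.

By the revelation principle, a mechanism consists of measurable functions $(x,y,t)$ on $(v_0,\bar v)\times(\gamma_0,\infty)$. Here $x\in[0,1]$ is the probability of admission, $y\ge0$ is $x$ times the mean wait if admitted, and $t$ is the expected payment. With $u=vx-\gamma y-t$, participation and incentive compatibility read
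\begin{equation}\label{IC}
u\ge0,\qquad u(v',\gamma')\ge u(v,\gamma)+(v'-v)\,x(v,\gamma)-(\gamma'-\gamma)\,y(v,\gamma).
\end{equation}
The throughput is $\lambda_s=a\E x$ and the revenue is $R=a\E t$. A mechanism with $\lambda_s=0$ earns nothing, so we assume $0<\lambda_s<\mu-\lambda_p$.

Define
\[
W_0=\frac{(\lambda_p+\lambda_s)\psi}{\mu^2},\qquad L(r)=\frac{W_0\,r}{1-r/\mu}.
\]
Under any non-preemptive policy that does not know the service times, a Poisson substream of rate $r$ has at least $L(r)$ customers waiting on average \cite{CM,FG}. Indeed, its mean wait $w$ does not depend on the order of service inside the substream. In order of arrival, a customer waits for the job in service and for her predecessors, so $w\ge W_0+rw/\mu$. This remains true if the server idles or finished jobs are held back.

Apply this bound to a measurable set $A$ of types, first alone and then together with the primary class. We obtain
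\begin{equation}\label{cons}
a\E[y;A]\ \ge\ \Phi\bigl(a\E[x;A]\bigr),\qquad \Phi(r)=\max\{L(r),\ L(r+\lambda_p)-\lambda_pS_p\}.
\end{equation}
A mechanism is \emph{feasible} if it satisfies \eqref{IC}, and \eqref{cons} for all $A$. The firm's problem is
\[
\mathcal P:\qquad \text{maximize } R \text{ over all feasible mechanisms.}
\]

Three consequences of feasibility will be used. Taking $A=\{y<W_0x\}$ shows that $y\ge W_0x$ almost everywhere. Next, $\lambda_s<a$: otherwise $u$ would decrease in $\gamma$ at rate at least $W_0$ and become negative. Finally, taking $A=\emptyset$ gives $L(\lambda_p)\le\lambda_pS_p$. We therefore call $\lambda_s$ \emph{admissible} if
\[
0<\lambda_s<\min\{a,\mu-\lambda_p\}\quad\text{and}\quad\lambda_s\le\mu(\mu-\lambda_p)S_p/\psi-\lambda_p .
\]

We now describe the schedule that will turn out to be optimal. Give the secondary customers a continuum of static priorities. The \emph{rank} $r\in[0,\lambda_s]$ of a customer is the arrival rate of secondary customers who have priority over her. If secondary traffic of rate $r$ precedes the primary class, the standard priority formulas \cite{Cob,Kle} give that class the mean wait
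\[
W_p(r)=\frac{W_0}{(1-r/\mu)(1-(r+\lambda_p)/\mu)}=\frac{L(r+\lambda_p)-L(r)}{\lambda_p}.
\]
Let $r_p$ be the largest $r\in[0,\lambda_s]$ with $W_p(r)\le S_p$. If there is none, which cannot happen for admissible $\lambda_s$, let $r_p=0$. Ranks $r<r_p$ are served ahead of the primary class and the others behind it, except that all ranks are ahead when $r_p=\lambda_s$. By the same formulas, rank $r$ has the mean wait
\[
\omega(r)=\begin{cases}L'(r)&\text{if $r$ is ahead of the primary class,}\\ L'(r+\lambda_p)&\text{if $r$ is behind it.}\end{cases}
\]
The function $\omega$ is bounded, strictly increasing, right-continuous and at least $W_0$. Its only possible discontinuity is a jump at $r_p\in(0,\lambda_s)$. For admissible $\lambda_s$ we have $\Phi(r)=\int_0^r\omega$ on $[0,\lambda_s]$.

\section{A Proof of Optimality}\label{proof}
We first construct the candidate mechanism in Claim~\ref{exist}. Claims~\ref{mult} and~\ref{mono} produce its dual certificate, and Theorem~\ref{main} follows from them.

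Consider the following equations for a number $\theta$ and functions $P,s$ on $[0,\infty)$:
\begin{equation}\label{E}
P(\gamma)=\theta+\int_0^\gamma\omega(s(\tau))\,d\tau,\qquad s(\gamma)=a\int_\gamma^\infty\Fb(P)\,dG,\qquad s(0)=\lambda_s .
\end{equation}
Here $P(\gamma)$ is the full price, money plus delay, paid by a customer with delay cost $\gamma$, and $s(\gamma)$ is her rank.

\begin{clm}\label{exist}
Under (A), system \eqref{E} has a solution for every admissible $\lambda_s$.
\end{clm}
\begin{proof}
Suppose first that $\omega$ is continuous. Let $\mathcal K$ be the set of non-increasing functions $s$ on $[0,\infty]$ with $s(0)=\lambda_s$, $s(\infty)=0$ and $|s(\gamma)-s(\gamma')|\le a|G(\gamma)-G(\gamma')|$. This set is non-empty, convex, and compact in the uniform norm.

Given $s\in\mathcal K$, define $P$ by the first equation of \eqref{E}. The number $a\int\Fb(P)\,dG$ falls continuously from $a$ to $0$ as $\theta$ increases, and it falls strictly while it lies in $(0,a)$. So it equals $\lambda_s$ for exactly one $\theta$. This $\theta$ lies in a bounded set determined by the bounds on $\omega$, and it depends continuously on $s$. The second equation of \eqref{E} now defines a continuous map of $\mathcal K$ into itself. Schauder's theorem gives a fixed point.

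If $\omega$ jumps at $r_p$, interpolate it linearly on $[r_p-1/j,r_p+1/j]$ and solve \eqref{E} for each large $j$. A subsequence of the solutions converges locally uniformly to some $(\theta,P,s)$ satisfying the last two equations. The limit $s$ is strictly decreasing wherever $0<s<\lambda_s$, so it takes the value $r_p$ only once. Dominated convergence gives the first equation.
\end{proof}

Fix a solution of \eqref{E}. The function $P$ is concave. Let $W$ be its right derivative, which equals $\omega(s)$ except possibly at one point. The associated \emph{priority mechanism} is
\[
x^*=\mathbf 1\{v>P(\gamma)\},\qquad y^*=W(\gamma)\,x^*,\qquad t^*=\bigl(P(\gamma)-\gamma W(\gamma)\bigr)x^*,
\]
so that $u^*=(v-P(\gamma))^+$. Concavity of $P$ gives \eqref{IC}. The waits are those of the schedule in Section~\ref{model} with priority increasing in $\gamma$, so the mechanism is feasible. Denote its revenue by $R^*$.

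Let $\bar\gamma=\sup\{\gamma:P(\gamma)<\bar v\}$. Then $J=(\gamma_0,\bar\gamma)$ is the non-empty range of delay costs that are served. On $[\gamma_0,\bar\gamma)$ put $H=h\circ P$. This function is non-decreasing and right-continuous, and it is positive near $\bar\gamma$.

\begin{clm}\label{mult}
Under (A) and (B) there are bounded continuous functions $z,k\ge0$ on $[\gamma_0,\bar\gamma)$, locally absolutely continuous on $J$, such that $z(\gamma_0)=0$ and
\begin{equation}\label{adj}
z(\gamma)g(\gamma)=\int_{\gamma_0}^\gamma(1-q)\,dG,\qquad k'=-Wz',\qquad\text{where } q=kH .
\end{equation}
\end{clm}
\begin{proof}
Let $n=g\,\Fb(P)$. For $\zeta\ge0$ consider the linear Volterra system
\begin{equation}\label{volt}
z(\gamma)n(\gamma)=\int_{\gamma_0}^\gamma(1-\pi H)\,n\,d\tau,\qquad \pi(\gamma)=\zeta+\int_{(\gamma_0,\gamma]}z\,dW .
\end{equation}
On a compact part of $[\gamma_0,\bar\gamma)$, the first equation bounds $|z(\gamma)|$ by a constant times $(G/g)(\gamma)\,(1+\sup_{\tau<\gamma}|\pi(\tau)|)$. Since $-dW$ is a finite positive measure, successive approximation converges to a unique solution, and $z(\gamma_0+)=0$.

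Put $k=\pi-zW$. Then $k$ is continuous, $k(\gamma_0)=\zeta$ and $dk=-W\,dz$. Since $(\Fb(P))'=-HW\Fb(P)$, the pair $(z,k)$ satisfies \eqref{adj}. In particular, $z$ has at every point of $J$ the right derivative
\begin{equation}\label{zp}
z'=\Bigl(1-q-\frac{zg}G\Bigr)+\kappa z .
\end{equation}
It remains to choose $\zeta$ so that both functions are non-negative. We need two facts, valid for every $\zeta\ge0$.

\smallskip
\emph{(a) If $z(\gamma_1)<0$, then $k>0$ on $[\gamma_1,\bar\gamma)$.} Between $\gamma_1$ and the last preceding zero of $z$ there is a point at which $z<0$ and $\pi H>1$, by \eqref{volt}. From this point on, $\pi$ is non-decreasing for as long as $z<0$. Hence $\pi H$ stays above $1$ and $zn$ keeps decreasing. So $z<0<\pi$ up to $\bar\gamma$, and $k=\pi-zW>0$.

\smallskip
\emph{(b) If $k(\gamma_1)<0$, then $k<0$ on $[\gamma_1,\bar\gamma)$.} Fix $\gamma_2\in(\gamma_1,\bar\gamma)$ and let $\hat\gamma$ minimize $k$ on $[\gamma_0,\gamma_2]$. Then $k(\hat\gamma)<0$, so $\hat\gamma>\gamma_0$, and $z(\hat\gamma)\ge0$ by (a). For $\tau\le\hat\gamma$,
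\[
q(\tau)\ge k(\hat\gamma)H(\tau)\ge q(\hat\gamma).
\]
By \eqref{adj}, the bracket in \eqref{zp} is therefore non-negative at $\hat\gamma$. If $z(\hat\gamma)>0$, this gives $z'(\hat\gamma)>0$. If $z(\hat\gamma)=0$, then $z'(\hat\gamma)=1-q(\hat\gamma)\ge1$. In both cases the right derivative of $k$ at $\hat\gamma$ is negative. Hence $\hat\gamma=\gamma_2$, and $k(\gamma_2)<0$.

\smallskip
The solution of \eqref{volt} has the form $z=z_0+\zeta\hat z$. Successive approximation preserves the following signs. For $\zeta=0$ we have $\pi\le0$ and $z_0\ge0$. For the homogeneous system with initial value $1$ we have $\hat\pi\ge1$ and $\hat z\le0$, with $\hat z<0$ near $\bar\gamma$. So there is a largest $\zeta^*\in[0,\infty)$ for which $z\ge0$ throughout $J$.

Suppose that for $\zeta=\zeta^*$ we had $k(\gamma_1)<0$ at some point. The same would hold for a slightly larger $\zeta$. For that $\zeta$, fact (b) makes $k$ negative near $\bar\gamma$, and then fact (a) gives $z\ge0$ throughout $J$. This contradicts the choice of $\zeta^*$. Thus $z,k\ge0$ for $\zeta=\zeta^*$. Both are bounded, since $k+zW=\pi\le\zeta^*$ and $W\ge W_0$.
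\end{proof}

The function $\gamma+z(\gamma)$ will play the role of a virtual delay cost. The next claim says that it orders the customers as their true delay costs do. This is the only place where the full strength of (B) is used.

\begin{clm}\label{mono}
Under (A) and (B), $\gamma+z(\gamma)$ is non-decreasing on $[\gamma_0,\bar\gamma)$.
\end{clm}
\begin{proof}
Suppose that $z'(\gamma_1)<-1$ for some $\gamma_1\in J$. Let the subscript $1$ denote values at $\gamma_1$. Since $q\ge0$, \eqref{adj} gives $zg\le G$. Then \eqref{zp} gives
\[
\varepsilon:=q_1-1-\kappa_1z_1>0 .
\]
In particular $k_1>0$.

Take any $\gamma>\gamma_1$ such that $z\le z_1$ on $[\gamma_1,\gamma]$. All $\gamma$ close to $\gamma_1$ qualify. By \eqref{volt},
\[
k(\gamma)-k_1=\bigl(z_1-z(\gamma)\bigr)W(\gamma)+\int_{(\gamma_1,\gamma]}(z-z_1)\,dW\ \ge\ 0 .
\]
The same holds at every point of $[\gamma_1,\gamma]$, so $q\ge q_1$ on that interval. Using \eqref{adj} and then \eqref{B}, we get
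\begin{equation}\label{barrier}
z(\gamma)g(\gamma)\le z_1g_1-(\kappa_1z_1+\varepsilon)\bigl(G(\gamma)-G_1\bigr)\le z_1g(\gamma)-\varepsilon\bigl(G(\gamma)-G_1\bigr).
\end{equation}
Thus $z(\gamma)<z_1$, and $z$ can never return to the level $z_1$. It follows that $k\ge k_1$ and \eqref{barrier} hold on all of $(\gamma_1,\bar\gamma)$.

If $\bar\gamma=\infty$, let $\gamma\to\infty$ in \eqref{barrier} along a sequence on which $g\to0$. The right side becomes negative, which contradicts $z\ge0$. If $\bar\gamma<\infty$, then $P(\bar\gamma)=\bar v$. Since $\int^{\bar v}h=\infty$, $W$ is bounded and $g(\bar\gamma)>0$, we have
\begin{equation}\label{div}
\int^{\bar\gamma}H\,dG=\infty .
\end{equation}
With $k\ge k_1>0$, equation \eqref{adj} then gives $zg\to-\infty$, again a contradiction.
\end{proof}

We extend $z$ and $k$ to $[0,\infty)$. On $[0,\gamma_0]$ keep them constant. If $\bar\gamma<\infty$, then $z$ has a limit at $\bar\gamma$ by Claim~\ref{mono}. So does $k=\pi-zW$, and this limit is $0$ by \eqref{adj} and \eqref{div}. Keep $z$ and $k$ constant beyond $\bar\gamma$, and there define
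\[
q=1-\frac{zg'}g=1-\frac{zg}G+\kappa z .
\]
This is non-negative because $z\le(G/g)(\bar\gamma)\le G/g$. Finally put
\[
\varphi=\gamma+z,\qquad m=P-k,\qquad V(v,\gamma)=v-\frac{q(\gamma)}{h(v)} .
\]
These functions have the following properties.
\begin{itemize}
\item[(D1)] On $(\gamma_0,\infty)$ we have $q\ge0$ and $0\le zg=\int_{\gamma_0}^\gamma(1-q)\,dG\le G$.
\item[(D2)] $\varphi$ is continuous and non-decreasing, $\varphi(0)=0$, and $m(\gamma)=m(0)+\int_0^\gamma W\,d\varphi$.
\item[(D3)] $V-m>0$ if $v>P(\gamma)$, and $V-m<0$ if $v<P(\gamma)$.
\end{itemize}
The first two follow from \eqref{adj} and Claim~\ref{mono}. For (D3) with $\gamma\in J$, write
\[
V-m=\bigl(v-P(\gamma)\bigr)+k(\gamma)\Bigl(1-\frac{h(P(\gamma))}{h(v)}\Bigr)
\]
and use $k\ge0$ and (A). For $\gamma\ge\bar\gamma$ we have $V\le v<P(\gamma)=m(\gamma)$.

\begin{thm}\label{main}
Assume (A) and (B). For every feasible mechanism, the priority mechanism with the same throughput satisfies $R^*\ge R$. Equality forces $x=x^*$ almost everywhere. In particular, the inequality is strict for every mechanism that offers only finitely many options.
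\end{thm}
\begin{proof}
Since $t\le v$, either $R=-\infty$ or $t$ is integrable. We may assume the latter. Then the non-negative functions $u$ and $\gamma y$ are integrable, because their sum is $vx-t$. This also applies to the priority mechanism, for which $t^*\ge\theta x^*$.

\emph{Step 1: information rents.} Let $U(\gamma)$ and $Y(\gamma)$ be the averages of $u$ and $y$ over $v$. By \eqref{IC}, $U$ is convex and non-increasing, with $U'=-Y$ almost everywhere. Integration by parts and (D1) give, for $\gamma_0<\gamma_1<\gamma_2$,
\[
\int_{\gamma_1}^{\gamma_2}(zY+qU)\,dG=\int_{\gamma_1}^{\gamma_2}U\,dG+(zgU)(\gamma_1)-(zgU)(\gamma_2).
\]
We have $0\le(zgU)(\gamma_1)\le\int_{\gamma_0}^{\gamma_1}U\,dG$, which tends to $0$ as $\gamma_1\downarrow\gamma_0$. Also $(zgU)(\gamma_2)\ge0$. Hence $\E u\ge\E[zy]+\int qU\,dG$.

Next, \eqref{IC} gives $u(v,\gamma)\ge\int_{v_0}^vx(v',\gamma)\,dv'$. Averaging over $v$ yields $U\ge\int x\Fb\,dv=\int(x/h)\,dF$. Since $q\ge0$, we obtain $\E u\ge\E[zy+qx/h]$, that is,
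\begin{equation}\label{virt}
R\le a\,\E[Vx-\varphi y].
\end{equation}

For the priority mechanism, \eqref{virt} is an equality. Indeed $zg\le1$ and $U(\gamma_2)\to0$, so the upper boundary term vanishes. Moreover $U=\int(x^*/h)\,dF$ unless $P(\gamma)<v_0$, and in that case $q(\gamma)=0$.

\emph{Step 2: congestion.} Let $X(\tau)=a\E[x;\gamma>\tau]$ and $Q(\tau)=a\E[y;\gamma>\tau]$. For the priority mechanism these quantities are $s(\tau)$ and
\[
Q^*(\tau)=\int_0^{s(\tau)}\omega=\Phi(s(\tau)).
\]
Both mechanisms have throughput $\lambda_s$, so they share the same convex function $\Phi$ on $[0,\lambda_s]$. The number $W(\tau)$ is a subgradient of this function at $s(\tau)$. By \eqref{cons},
\[
Q(\tau)-Q^*(\tau)\ge\Phi(X(\tau))-\Phi(s(\tau))\ge W(\tau)\bigl(X(\tau)-s(\tau)\bigr).
\]
Integrate against the positive measure $d\varphi$. All the integrals are finite, since $\int Q\,d\varphi=a\E[\varphi y]<\infty$ by Step 1, $X\le Q/W_0$, and $W$ is bounded. Fubini's theorem, (D2) and $\E x=\E x^*$ give
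\begin{equation}\label{cong}
\E[\varphi\,(y-y^*)]\ge\E[m\,(x-x^*)].
\end{equation}

\emph{Step 3: comparison.} Combining \eqref{virt} and \eqref{cong},
\[
R^*-R\ \ge\ a\,\E\bigl[(V-m)(x^*-x)\bigr].
\]
By (D3) the integrand is non-negative almost everywhere, and the expectation is positive unless $x=x^*$ almost everywhere.

Under a finite menu, the set of types who choose a given option is polygonal. The boundary $v=P(\gamma)$ of the set $\{x^*=1\}$ is strictly concave on $J$, and it passes through the interior of the type space. So $x=x^*$ is impossible for a finite menu.
\end{proof}

\begin{rmk}\label{welfare}
Steps 2 and 3 also apply with $V=v$, $\varphi=\gamma$ and $m=P$. They then show that the priority mechanism maximizes the welfare $a\E[vx-\gamma y]$ at its throughput, as is familiar from \cite{MW,Has}. Under (A) and (B), therefore, the firm and a social planner can disagree only about how much to sell.
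\end{rmk}

\begin{rmk}
The queue enters the proof only through \eqref{cons} and the listed properties of $\omega$. For example, Theorem~\ref{main} also holds when delay costs accrue during service. One adds $1/\mu$ to $\omega$.
\end{rmk}

\subsection{The condition on delay costs}\label{role}
We first check (B) for some standard families.

\begin{clm}\label{examples}
Condition (B) holds in each of the following cases.
\begin{enumerate}
\item $g$ is log-convex. This includes mixtures of exponential laws, Pareto laws, and gamma and Weibull laws of shape at most one.
\item $g/G$ is a convex function of $G$. This includes all log-logistic and Fr\'echet laws.
\item $\log\gamma$ is normal with standard deviation $\nu\ge1$.
\end{enumerate}
If $g$ is log-concave, then (B) holds if and only if $\log(G/\Gb)$ is concave.
\end{clm}
\begin{proof}
Condition \eqref{B} says that the $G$-average of $-g'/g$ over $[\gamma,\gamma']$ is at most $\kappa(\gamma)$. If $g$ is log-convex, this average is at most $-(g'/g)(\gamma)\le\kappa(\gamma)$. If $g$ is log-concave, the average increases to $(g/\Gb)(\gamma)$ as $\gamma'\to\infty$, so \eqref{B} is equivalent to \eqref{odds}.

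In case 2 write $g/G=\rho(G)$, so that $\kappa=-G\rho'(G)$. With $p=G(\gamma)$ and $p'=G(\gamma')$,
\[
g(\gamma')=p'\rho(p')\ge p\,\rho(p')\ge p\,\rho(p)+p\,\rho'(p)(p'-p)=g(\gamma)-\kappa(\gamma)(p'-p).
\]
For shape parameter $c$, the function $\rho(p)$ is proportional to $p\,(1/p-1)^{1+1/c}$ in the log-logistic case and to $(-\log p)^{1+1/c}$ in the Fr\'echet case. Both are convex.

In case 3, rescale so that $\gamma=e^{\nu\xi}$ with $\xi$ standard normal. Then $-g'/g=(\nu+\xi)/(\nu\gamma)$, and Mills' inequality gives $\kappa\ge(\nu+\xi^+)/(\nu\gamma)$. For $d>0$,
\[
(\nu+\xi+d)e^{-\nu d}\le(\nu+\xi^+)(1+\nu d)e^{-\nu d}\le\nu+\xi^+ .
\]
Hence $-(g'/g)(\gamma')\le\kappa(\gamma)$ for all $\gamma'>\gamma$.
\end{proof}

The next theorem shows that concavity of the log-odds is necessary. It applies, for example, to half-normal delay costs.

\begin{thm}\label{sharp}
Suppose that $G$ has a finite mean and $\log(G/\Gb)$ is not concave. Let $a<\mu-\lambda_p$, and let $S_p$ be so large that the primary class may be served last even when $\lambda_s=a$. Then there is a shifted exponential $F$, which satisfies (A), for which some feasible mechanism earns strictly more than the supremum over all priority mechanisms.
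\end{thm}
\begin{proof}
Choose $\gamma_1$ with $(G\Gb/g)'(\gamma_1)<0$, and write $G_1=G(\gamma_1)$ and $\Gb_1=\Gb(\gamma_1)$. The function
\[
\tilde\varphi(\gamma)=\gamma+\frac{G_1}{\Gb_1}\,\frac{\Gb(\gamma)}{g(\gamma)}
\]
has derivative $(G\Gb/g)'(\gamma_1)/\Gb_1<0$ at $\gamma_1$. So it is strictly decreasing on some interval $[\gamma_1,\gamma_2]$.

Let $\Fb(v)=\exp(-\eta(v-v_0)^+)$ with $v_0=1/(\eta\Gb_1)$. We shall let $\eta\downarrow0$. Consider a menu with concave increasing full price $v_0+p(\gamma)$, that is, with waits $p'$ and prices $v_0+p-\gamma p'$. Its revenue is $a(v_0+\mathcal R_\eta(p))$, where
\[
\mathcal R_\eta(p)=\int\Bigl[(v_0+p-\gamma p')\,e^{-\eta p^+}-v_0\Bigr]dG .
\]
All the slopes $p'$ below are bounded uniformly in $\eta$. The integrand is then bounded by a constant times $|p|+\gamma$, and it converges to the integrand of
\[
\mathcal R_0(p)=\int\bigl(p-\gamma p'-p^+/\Gb_1\bigr)\,dG .
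\]
Let $\bar W(\gamma)=\omega(a\Gb(\gamma))$, with $\omega$ computed at $\lambda_s=a$, and let $\bar p(\gamma)=\int_{\gamma_1}^\gamma\bar W$.

\emph{Priority mechanisms.} Take $\eta_j\to0$ and any priority mechanisms with full prices $v_0+p_j$. We claim that $\limsup\mathcal R_{\eta_j}(p_j)\le\mathcal R_0(\bar p)$. We may assume that $p_j(0)$ converges in $[-\infty,\infty]$.

Suppose that the limit is infinite, so that $|p_j|\to\infty$ pointwise. The integrand is at most $\chi_\eta(p)=(v_0+p)e^{-\eta p^+}-v_0$. This equals $p$ for $p\le0$. For $p\ge0$ it is decreasing, because $\eta v_0>1$, and it tends to $-pG_1/\Gb_1$ as $\eta\to0$. Fatou's lemma gives $\mathcal R_{\eta_j}(p_j)\to-\infty$.

Suppose instead that the limit is a finite number $p_0$. Then $\Fb(v_0+p_j)\to1$ pointwise. By \eqref{E}, the throughput tends to $a$, the ranks tend to $a\Gb$, and $p_j'\to\bar W$. Hence $\mathcal R_{\eta_j}(p_j)\to\mathcal R_0(p)$ with $p=p_0+\int_0^\gamma\bar W$. This limit is concave in $p_0$, with derivative $1-\Pr(p(\gamma)>0)/\Gb_1$. It is therefore largest at $p=\bar p$, which proves the claim.

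\emph{A better menu.} Obtain $\tilde W$ from $\bar W$ by replacing it on $[\gamma_1,\gamma_2]$ with its $G$-average there. Let $\tilde p(\gamma)=\int_{\gamma_1}^\gamma\tilde W$, which is concave. Serve customers in order of $\gamma$, with $[\gamma_1,\gamma_2]$ merged into one class and the primary class last. If the whole market joined, the mean waits would be exactly $\tilde W$. Fewer arrivals only reduce these waits \cite{Cob}, and deliberate delay restores them. So the menu with full price $v_0+\tilde p$ is feasible for every $\eta$.

The difference $\Delta=\tilde W-\bar W$ vanishes outside $[\gamma_1,\gamma_2]$. On that interval it is strictly increasing and has $G$-integral zero. Both $\tilde p$ and $\bar p$ are positive exactly for $\gamma>\gamma_1$. Therefore
\[
\mathcal R_0(\tilde p)-\mathcal R_0(\bar p)=\Bigl(1-\frac1{\Gb_1}\Bigr)\int\Delta\,\Gb\,d\gamma-\int\gamma\Delta\,dG=-\int\tilde\varphi\,\Delta\,dG>0,
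\]
by Chebyshev's integral inequality. Since $\mathcal R_\eta(\tilde p)\to\mathcal R_0(\tilde p)$, the theorem holds for all small $\eta$.
\end{proof}

A log-concave density has a finite mean. Theorems~\ref{main} and~\ref{sharp} and Claim~\ref{examples} thus give an exact criterion.

\begin{cor}
Let $g$ be positive, $C^1$ and log-concave on $(\gamma_0,\infty)$. The supremum of $R$ over priority mechanisms equals the value of $\mathcal P$, for every $F$ satisfying (A) and all queue parameters, if and only if $\log(G/\Gb)$ is concave.
\end{cor}

\subsection{Cobb--Douglas demand}
Now let types arrive with the intensity measure
\[
dN=K\,v^{-\alpha-\beta-1}\gamma^{\beta-1}\,dv\,d\gamma\quad\text{on }(0,\infty)^2,\qquad\alpha>1,\quad\beta>0 .
\]
A single offer attracts the demand $N\{v>\theta+\gamma S_s\}$, which is a constant times $\theta^{-\alpha}S_s^{-\beta}$. This is Cobb--Douglas demand. The market is infinite and violates (A), so it needs its own argument. In all definitions we replace $a\E$ by integration against $N$, and we drop the requirement $\lambda_s<a$.

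\begin{thm}\label{CD}
In this market every admissible throughput has a priority mechanism, with $\theta>0$. It earns at least as much as every feasible mechanism with that throughput.
\end{thm}
\begin{proof}
In the proof of Claim~\ref{exist}, the bounds on $\omega$ and the demand formula confine $\theta$ to an interval $[\theta_1,\theta_2]\subset(0,\infty)$. That proof then applies with $a\,dG$, in the definition of $\mathcal K$, replaced by the finite measure $\frac K{\alpha+\beta}(\theta_1+\gamma W_0)^{-\alpha-\beta}\gamma^{\beta-1}d\gamma$.

Take a feasible mechanism. The function $vx$ is integrable on $\{v\le1\}$ because the throughput is finite. It is integrable on $\{v>1,\ \gamma W_0\le2v\}$ because $\alpha>1$. On the remaining set, $t\le vx-\gamma y\le-vx$ almost everywhere. So either $R=-\infty$, or $t$, $vx$, $\gamma y$ and $u$ are all integrable. Assume the latter.

In the coordinates $(v,\xi)$ with $\xi=\gamma/v$, we have $dN=Kv^{-\alpha-1}\xi^{\beta-1}dv\,d\xi$. By \eqref{IC}, $\tilde u(v)=u(v,\xi v)$ is convex, and $v\tilde u'=vx-\gamma y$ almost everywhere. For almost every $\xi$ the integral $\int\tilde u\,v^{-\alpha-1}dv$ is finite. So $\tilde u\,v^{-\alpha}\to0$ along some sequences tending to $0$ and to $\infty$. Integration by parts gives $\int(vx-\gamma y)\,dN=\alpha\int u\,dN$, and hence
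\[
R=\Bigl(1-\frac1\alpha\Bigr)\int(vx-\gamma y)\,dN .
\]
Thus every mechanism collects the same fraction of the welfare. By the argument of Remark~\ref{welfare}, which uses neither (A) nor (B), the priority mechanism has the largest welfare.
\end{proof}

\section{Strategic interaction between the firm and the market}
A direct mechanism quotes waiting times that are correct only if the market behaves as intended. We now give a rule under which the intended behaviour is the only equilibrium. The players are the individual customers, whereas \cite{GH} treats the whole user-set as one player.

\subsection{The auction}
In the auction $\mathcal A(\theta)$, a customer either stays out, or joins and pays the entry fee $\theta$ plus a bid $b\ge0$ of her choice. Higher bids receive higher non-preemptive priority. Ties are broken by independent uniform numbers drawn on arrival. The primary class is placed at rank $r_p$, as in Section~\ref{model}. To do this the firm needs the steady-state flow of bids, but not $F$ or $G$.

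An NE is a joining and bidding rule, possibly randomized, with two properties. The queue is stable, that is, $\lambda_s<\mu-\lambda_p$. And almost every type responds optimally to the resulting mean waits. We identify rules that agree almost everywhere.

\subsection{Uniqueness of the NE}
In this subsection $\theta$ is given, and $\lambda_s\in[0,\mu-\lambda_p)$ is one of the unknowns in \eqref{E}. Recall that $\omega$ depends on $\lambda_s$.

\begin{thm}\label{NE}
Assume (A), or consider the Cobb--Douglas market with $\theta>0$. The NE of $\mathcal A(\theta)$ correspond to the solutions of \eqref{E}: type $(v,\gamma)$ joins if and only if $v>P(\gamma)$, and she bids
\[
b(\gamma)=P(\gamma)-\theta-\gamma\,\omega(s(\gamma)).
\]
For each $\theta$ there is at most one NE.
\end{thm}
\begin{proof}
If $\lambda_s=0$, every bid gives the wait $\omega(0)$ and the correspondence is immediate. We establish it for $\lambda_s>0$.

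\emph{Every NE solves \eqref{E}.} Let $w(b)\in[\omega(0),\omega(\lambda_s)]$ be the mean wait after the bid $b$, and put $P(\gamma)=\theta+\inf_{b\ge0}(b+\gamma w(b))$. This function is concave, $P(0)=\theta$, and its slopes lie in $[\omega(0),\omega(\lambda_s)]$. Almost every type joins if and only if $v>P(\gamma)$. Define $s$ by the second equation of \eqref{E}, so that $s(0)=\lambda_s$.

Where $P$ is differentiable, an optimal bid satisfies $w(b)=P'(\gamma)$ and $b=P(\gamma)-\theta-\gamma P'(\gamma)$. This bid is non-decreasing in $\gamma$. No bid is used at a positive rate, because $\omega$ is strictly increasing and an arbitrarily small raise would then save a fixed amount of waiting. So bids increase strictly on $J$, and a customer with delay cost $\gamma$ has rank $s(\gamma)$. Hence $P'=\omega(s)$ almost everywhere on $J$. The same equation holds outside $J$, by concavity, the bounds on the slopes, and the continuity of $\omega$ at $0$ and $\lambda_s$.

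\emph{Every solution of \eqref{E} is an NE.} The bid $b(\gamma)=\int_0^\gamma[\omega(s(\tau))-\omega(s(\gamma))]\,d\tau$ vanishes at $\gamma_0$. It is left-continuous, and it increases strictly on $J$. So the bid $b(\gamma)$ obtains the rank $s(\gamma)$ and the full price $P(\gamma)$.

An arbitrary bid $b$ obtains the rank $s(\gamma')$, where $\gamma'=\sup\{\tau\le\bar\gamma:b(\tau)\le b\}$, and $b\ge b(\gamma')$. Its full price to a customer with delay cost $\gamma$ is therefore at least
\[
P(\gamma')+(\gamma-\gamma')\,\omega(s(\gamma'))\ge P(\gamma),
\]
by concavity. If $\gamma'=\infty$, the same bound follows by taking a limit. So no deviation is profitable.

\emph{Uniqueness.} Let $(P_i,s_i)$, $i=1,2$, be two solutions with the same $\theta$, with throughputs $\lambda_i$ and wait functions $\omega_i$.

Suppose that $\lambda_1>\lambda_2$. We claim that $\omega_1(r_1)\ge\omega_2(r_2)$ whenever $r_1\ge r_2$. Indeed, $W_0$ is strictly larger in the first system. If $r_1$ is ahead of the primary class there, then $W_p(r_2)<S_p$ in the second system, so $r_2$ is ahead as well. This proves the claim. Consequently, for as long as $s_1>s_2$, we have $P_1\ge P_2$, and so $s_1-s_2$ is non-decreasing. Thus $s_1-s_2\ge\lambda_1-\lambda_2$ everywhere. This is impossible, since both functions tend to $0$.

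Hence $\lambda_1=\lambda_2$, and the two solutions share the same $\omega$. The product $(P_1-P_2)(s_1-s_2)$ vanishes at $0$. It also vanishes at infinity, because $\gamma s_i(\gamma)\to0$; this follows from $\E v<\infty$ under (A), and from $\alpha>1$ in the Cobb--Douglas market. The derivative of the product is
\[
\bigl(\omega(s_1)-\omega(s_2)\bigr)(s_1-s_2)+(P_1-P_2)(s_1'-s_2').
\]
Both terms are non-negative, the second because a higher full price admits fewer customers. So both vanish almost everywhere. Since $\omega$ is strictly increasing, $s_1=s_2$, and then $P_1=P_2$.
\end{proof}

\subsection{Revenue maximal NE}
Combining Claim~\ref{exist} with Theorems~\ref{main}, \ref{CD} and~\ref{NE} gives the answer to the firm's problem.

\begin{cor}
Assume (A) and (B), or consider the Cobb--Douglas market with $\alpha>1$. For every feasible mechanism there is an entry fee $\theta$ such that $\mathcal A(\theta)$ has exactly one NE, and this NE meets the primary agreement, has the same throughput, and earns at least as much. The value of $\mathcal P$ is therefore the supremum of the auction revenue over those fees whose NE meets the agreement. Whenever $\mathcal P$ has an optimal solution, one of these auctions is optimal.
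\end{cor}

\begin{rmk}
With linear demand, the optimal offer in \cite{SRH,GH} uses a truly dynamic priority over a whole interval of service levels $S_p$. In the markets above, static priorities suffice for every $S_p$. The firm spends any slack in the primary agreement on its most impatient customers, who pay for it through their bids.
\end{rmk}

\section{Discussion}
Under (A) and (B), and for Cobb--Douglas demand with price elasticity above one, the best way to sell surplus capacity without state-dependent admission is to charge an entry fee and auction the priorities. For these markets this answers both questions raised in \cite{GH}.

Several cases remain open. Outside the log-concave class there is a gap between the sufficient condition (B) and the necessary condition \eqref{odds}. When the log-odds are not concave, Theorem~\ref{sharp} shows that a menu with pooling can beat every auction, but it does not identify the optimal mechanism. Independence also matters, since pooling and deliberate delay can be optimal under perfect correlation \cite{AP}. Finally, mechanisms that admit customers according to the current queue length lie outside $\mathcal P$, and we make no claim about them.

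\end{document}
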